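# Sharp Last-Iterate Rates of Halpern Methods with Relative Errors for Monotone Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a monotone equilibrium problem, the Halpern subgradient method of Thang and Khoa with a constant proximal parameter is a Halpern iteration whose resolvent is evaluated with a fixed relative error $\sigma\in(0,1)$. We find the exact order of the $N$-th residual of such iterations, in the worst case over admissible errors and monotone operators on an infinite-dimensional Hilbert space. With the step length of Thang and Khoa and anchoring weights $O(1/k)$, the order is $N^{-1/2+\nu_*/2}$ for an explicit $\nu_*>0$. With a constant step length $t\in(0,2/(1+\sigma))$ and weights $1/(k+2)$, it is $N^{-1+\nu/2}$, where $\nu>0$ is explicit and equals $\sigma^2$ for $t=1$. No continuous adaptive choice of the weights and of step lengths in $[t,2]$ does better. For monotone equilibrium problems the upper bounds hold unchanged. Under mild restrictions on the parameters, the lower bounds hold for them with $\sigma$ replaced by any positive number below $\sigma/(2+\sigma)$.

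*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 90C33.

*Key words and phrases:* Equilibrium problem, Halpern subgradient method, relative error, last iterate, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. Let $f:\mathcal H\times\mathcal H\to\mathbb R$ be convex in its second variable, with partial subdifferential $\partial_2f$. We consider the equilibrium problem

$$\text{find }x^*\in C\text{ such that }f(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

Thang and Khoa [15] studied it under the condition

$$\operatorname{haus}\big(\partial_2f(x,y),\partial_2f(y,y)\big)\le L\|x-y\|\quad\forall x\in\mathcal H,\ y\in C,\tag{1.2}$$

where haus is the Hausdorff distance. Let $\mathcal L>L$ and $\sigma:=\lambda\mathcal L<1$. With a constant parameter $\lambda>0$ and exact subproblems, their method reads

$$\begin{cases}y^k=\operatorname{argmin}\{\lambda f(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\ u^k\in\partial_2f(x^k,y^k),\quad x^k-y^k-\lambda u^k\in N_C(y^k),\\ v^k\in\partial_2f(y^k,y^k),\quad\|u^k-v^k\|\le\mathcal L\|x^k-y^k\|,\\ d^k=x^k-y^k-\lambda(u^k-v^k),\\ x^{k+1}=\alpha_kx^0+(1-\alpha_k)(x^k-t_kd^k),\end{cases}\tag{1.3}$$

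where $t_k$ is the projection step length $\rho_k:=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$. The method extends the single projection method of [12], which goes back to [6]. It is shown in [15] to converge strongly for weakly continuous pseudomonotone bifunctions, but no rate is given. We ask what the rate of the residual $\|x^N-y^N\|$ is, and how far other choices of $t_k$ and $\alpha_k$ can improve it.

Pseudomonotonicity allows no uniform rate (Remark 5.3), so let $f$ be monotone. Then (1.3) is an instance of the scheme

$$\begin{cases}d^k\in A(y^k),\quad\|d^k-(x^k-y^k)\|\le\sigma\|x^k-y^k\|,\\ x^{k+1}=\alpha_kx^0+(1-\alpha_k)(x^k-t_kd^k),\end{cases}\tag{1.4}$$

with $A$ monotone. Without anchoring, the choices $t_k=\rho_k$ and $t_k=1$ give the hybrid proximal methods of Solodov and Svaiter [13, 14]. For the second one, the best of the first $N$ residuals is $O(N^{-1/2})$ [9]. Regularized variants reach residual $\varepsilon$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ steps [1].

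For $\sigma=0$, Halpern's anchoring [5] gives the rate $O(1/N)$ [8], which is optimal [10]. The inexact versions in [3, 17] require errors that decay at a prescribed speed. Anchored extragradient methods [18] and the recent relative-error framework of Jiang and Yoon [7] also attain $O(1/N)$. They use an additional extrapolated point, and are not of the form (1.4). We know of no published last-iterate rate for (1.4) with a fixed $\sigma>0$.

To state our results, put $\gamma(t):=\frac1{1-\sigma^2}-\frac t2$. For $0\le t<2/(1+\sigma)$, define

$$\mu(t):=\sqrt{\gamma(t)^2-\frac{\sigma^2}{(1-\sigma^2)^2}},\qquad\nu(\sigma,t):=\frac{\gamma(t)-\mu(t)}{\gamma(t)+\mu(t)}.$$

Define also

$$\mu_*:=\sqrt{\frac1{1-\sigma^2}-\frac34},\qquad\nu_*(\sigma):=\frac{2\mu_*-1}{2\mu_*+1}.$$

Both $\nu$ and $\nu_*$ lie in $(0,1)$, and $\nu(\sigma,1)=\sigma^2$. We prove the following for (1.4), with the lower bounds in infinite dimension.

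1. A constant step length $t\in(0,2/(1+\sigma))$ with $\alpha_k=1/(k+2)$ gives the last-iterate rate $O(N^{-1+\nu(\sigma,t)/2})$ (Theorem 3.5).
2. This order is optimal among all rules that choose $\alpha_k\in[0,1]$ and $t_k\in[t,2]$ as continuous functions of the history (Theorem 4.3). The lower bound also holds for $t=0$, so no such rule attains $O(1/N)$.
3. The step length $\rho_k$ of [15] with $\alpha_k=O(1/k)$ has exact order $N^{-1/2+\nu_*(\sigma)/2}$ (Theorems 3.5 and 4.4).

For $\sigma=1/2$, the value used in the finite-dimensional experiments of [15], the decay exponent is about $0.396$ for the step length $\rho_k$. It is $0.875$ for $t=1$, and its supremum over continuous rules with steps in $[0,2]$ is about $0.964$.

We also realize the lower bounds by monotone bifunctions satisfying all assumptions of [15]. This costs a constant factor in $\sigma$, so for that smaller class we obtain two-sided estimates of the exponents and not their exact values.

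Section 2 collects elementary tools. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 returns to Problem (1.1).

## 2. Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on the number of iterations, the operator or the starting point.

**Definition 2.1.** An operator $A:\mathcal H\rightrightarrows\mathcal H$ is *monotone* if $\langle d-d',y-y'\rangle\ge0$ whenever $d\in A(y)$ and $d'\in A(y')$. A bifunction $f$ is *monotone* on a set if $f(x,y)+f(y,x)\le0$ for all $x,y$ in that set.

**Lemma 2.2.** ([8]) *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point $x^*$, and let $x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Tx^k$. Then $\|x^k-Tx^k\|\le2\|x^0-x^*\|/(k+1)$.*

We use two quadratic forms, both additive over orthogonal components:

$$\Delta(r,d):=\|d-r\|^2-\sigma^2\|r\|^2,\qquad\Lambda_\nu(g,w):=\|g-w\|^2-\nu\|g+w\|^2.$$

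**Lemma 2.3.**

*(i) Let $\nu\in(0,1)$ and $R_\nu:=\frac{1+\sqrt\nu}{1-\sqrt\nu}$. If $\Lambda_\nu(g,w)\le0$, then*

$$\|g\|\le R_\nu\|w\|,\qquad\|w\|^2\le R_\nu\langle g,w\rangle,\qquad\|g\|\|w\|\le\tfrac{1+\nu}{1-\nu}\langle g,w\rangle.$$

*(ii) Let $\nu=\nu(\sigma,t)$, $t'\in[t,2]$, $g=r-t'd/2$ and $\mu'=\mu(t)\gamma(t')/\gamma(t)$. Then*

$$\frac{\Delta(r,d)}{1-\sigma^2}\le\frac{\Lambda_\nu(g,\mu'd)}{1-\nu},$$

*with equality if $t'=t$.*

*(iii) Let $\Delta(r,d)\le0$, $d\ne0$, $\rho=\langle r,d\rangle/\|d\|^2$ and $g=r-\rho d/2$. Then $\frac1{1+\sigma}\le\rho\le\frac1{1-\sigma}$ and $\Lambda_{\nu_*}(g,\mu_*d)\le0$.*

*Proof.* Expanding the squares gives

$$\frac{\Lambda_\nu(g,w)}{1-\nu}=\|g\|^2+\|w\|^2-2\frac{1+\nu}{1-\nu}\langle g,w\rangle,\tag{2.1}$$

$$\frac{\Delta(r,d)}{1-\sigma^2}=\Big\|r-\frac d{1-\sigma^2}\Big\|^2-\frac{\sigma^2\|d\|^2}{(1-\sigma^2)^2}.\tag{2.2}$$

(i) By (2.1), $g$ lies in the ball with centre $\frac{1+\nu}{1-\nu}w$ and radius $\frac{2\sqrt\nu}{1-\nu}\|w\|$. This gives the first two inequalities. The third follows from (2.1) and $2\|g\|\|w\|\le\|g\|^2+\|w\|^2$.

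(ii) We have $\frac{1+\nu}{1-\nu}=\gamma(t)/\mu(t)$. Hence the right-hand side equals

$$\|g-\gamma(t')d\|^2-\frac{\gamma(t')^2}{\gamma(t)^2}\frac{\sigma^2\|d\|^2}{(1-\sigma^2)^2}.$$

Compare this with (2.2), using $0<\gamma(t')\le\gamma(t)$.

(iii) The range of $\rho$ follows from (2.2). We may assume $\|d\|=1$. Then $\langle g,d\rangle=\rho/2$ and

$$\|g\|^2=\|r\|^2-\tfrac34\rho^2\le\frac{2\rho-1}{1-\sigma^2}-\tfrac34(2\rho-1)=(2\rho-1)\mu_*^2.$$

Now use (2.1) and $\frac{1+\nu_*}{1-\nu_*}=2\mu_*$. □

## 3. Halpern Method with Relative Errors

### 3.1. Assumption

$A_1$. The operator $A:\mathcal H\rightrightarrows\mathcal H$ is monotone.

$A_2$. There is a point $x^*$ with $0\in A(x^*)$. We write $D:=\|x^0-x^*\|$.

### 3.2. Algorithm

**Algorithm 3.1.** Choose $x^0\in\mathcal H$ and $\sigma\in(0,1)$. For $k=0,1,\dots$:

*Step 1.* Find $y^k$ and $d^k\in A(y^k)$ such that $\Delta(r^k,d^k)\le0$, where $r^k:=x^k-y^k$.

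*Step 2.* Choose $t_k\ge0$ and $\alpha_k\in[0,1]$.

*Step 3.* Set $z^k=x^k-t_kd^k$ and $x^{k+1}=\alpha_kx^0+(1-\alpha_k)z^k$.

We analyse two choices in Step 2:

- **(C)** $t_k\equiv t\in(0,2/(1+\sigma))$ and $\alpha_k=1/(k+2)$;
- **(P)** $t_k=\rho_k$ (with $\rho_k:=1$ if $d^k=0$), and $\alpha_k$ is a prescribed sequence with $\alpha_k\le a/(k+1)$ for some $a>0$.

**Remark 3.2.** Step 1 gives $(1-\sigma)\|r^k\|\le\|d^k\|\le(1+\sigma)\|r^k\|$, so either norm can serve as the residual. Put $g^k:=r^k-t_kd^k/2$. By Lemma 2.3, $\Lambda_\nu(g^k,\mu d^k)\le0$, where $(\nu,\mu)=(\nu(\sigma,t),\mu(t))$ in case (C) and $(\nu,\mu)=(\nu_*,\mu_*)$ in case (P). In particular, $\langle g^k,d^k\rangle\ge c\|d^k\|^2$ and $\|g^k\|\le K\|d^k\|$.

### 3.3. Convergence analysis of the algorithm

We first bound the residuals in mean square.

**Lemma 3.3.** *In both cases $\|z^k-x^0\|\le2D$. Moreover,*

$$\sum_{k=0}^N(k+1)^2\|d^k\|^2\le K(N+1)D^2\ \text{ in case (C)},\qquad\sum_{N/2\le k\le N}\|d^k\|^2\le KD^2\ \text{ in case (P)}.$$

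*Proof.* By monotonicity and Remark 3.2,

$$\|z^k-x^*\|^2=\|x^k-x^*\|^2-2t_k\langle d^k,y^k-x^*+g^k\rangle\le\|x^k-x^*\|^2-c\|d^k\|^2.$$

Thus all $x^k$ and $z^k$ lie within distance $D$ of $x^*$. Also $\|x^{k+1}-x^*\|^2\le\|z^k-x^*\|^2+\alpha_kD^2$, and summation proves case (P).

In case (C), extend $A$ to a maximal monotone operator. Let hats denote the exact run from $x^0$ with the same parameters, so that $\hat y^k=(I+A)^{-1}\hat x^k$ and $\hat d^k=\hat r^k$. The map $(1-t)I+t(I+A)^{-1}$ is nonexpansive, so Lemma 2.2 gives $t\|\hat d^k\|\le2D/(k+1)$. By monotonicity,

$$\|z^k-\hat z^k\|^2\le\|x^k-\hat x^k\|^2-2t\langle d^k-\hat d^k,g^k-\hat g^k\rangle.$$

Since $(k+2)(x^{k+1}-\hat x^{k+1})=(k+1)(z^k-\hat z^k)$, telescoping yields

$$\sum_{k=0}^N(k+1)^2\langle d^k-\hat d^k,g^k-\hat g^k\rangle\le0.$$

By Remark 3.2, each inner product is at least $c\|d^k\|^2-K\|\hat d^k\|^2$. □

The next lemma bounds the factor by which the last residual can exceed the mean square. It allows a slowly varying perturbation $b_k$ and a small arbitrary perturbation $e_k$. Comparison with weighted averages of earlier iterates is a known device for subgradient methods [11, 19]. The quantity $\Gamma_k$ below is the error term in the transportation formula of [2].

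**Lemma 3.4.** *Let $\nu\in(0,1)$, $0<t_-\le t_+$, $M\ge1$ and $\delta\ge0$. Suppose that $t_k\in[t_-,t_+]$ and $x_k,y_k,w_k,b_k,e_k\in\mathcal H$, $0\le k\le M$, satisfy:*

*(a) $\langle w_k-w_j,y_k-y_j\rangle\ge0$ for all $j,k$;*

*(b) $\Lambda_\nu(x_k-y_k-t_kw_k/2,\,w_k)\le0$ for all $k$;*

*(c) $x_{k+1}=x_k-t_k(w_k-b_k)+e_k$ for $k<M$;*

*(d) $\sum_{k\le M}\|w_k\|^2\le M\delta^2$, $\|b_k\|\le\delta$ and $\sum_{k<M}\zeta_k^2\le\delta^2$, where $\zeta_k:=\|e_k\|+\sqrt M\|b_{k+1}-b_k\|$.*

*Then $\|w_M\|\le K\delta M^{\nu/2}$, where $K$ depends only on $\nu,t_-,t_+$.*

*Proof.* Put $p:=(1-\nu)/2$ and let $\bar h\ge3$ be a large constant. The constants in Steps 1 and 2 do not depend on $\bar h$, which is fixed in Step 2. We may assume $M\ge\bar h^2$, since otherwise (d) suffices. Define

$$h_k:=\Big(\bar h^2+\frac1p\sum_{i=k}^{M-1}t_i\Big)^{1/2},\qquad H:=h_0\asymp\sqrt M,\qquad\theta_k:=\frac{t_k}{h_k+t_k/2}\in(0,1).$$

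*Step 1: moving averages.* By (d), there is $j\le M/4$ with $\|w_j\|\le2\delta$. Start from $\bar y_j=y_j$, $\bar w_j=w_j$, $\Gamma_j=0$, and set, for $k\ge j$,

$$\bar y_{k+1}=\bar y_k+\theta_k(y_k-\bar y_k),\qquad\bar w_{k+1}=\bar w_k+\theta_k(w_k-\bar w_k),$$

$$\Pi_k=\langle w_k-\bar w_k,y_k-\bar y_k\rangle,\qquad\Gamma_{k+1}=(1-\theta_k)(\Gamma_k+\theta_k\Pi_k).$$

Let $\pi_i$ be the convex weights with $(\bar y_k,\bar w_k)=\sum_i\pi_i(y_i,w_i)$. Induction and (a) give

$$\Gamma_k=\tfrac12\sum_{i,l}\pi_i\pi_l\langle w_i-w_l,y_i-y_l\rangle\ge0,\qquad\Pi_k+\Gamma_k=\sum_i\pi_i\langle w_k-w_i,y_k-y_i\rangle\ge0.\tag{3.1}$$

We now omit the index $k$ and mark the index $k+1$ by a superscript $+$. Put

$$v:=w-b,\quad u:=\bar w-b,\quad g:=x-y-\tfrac t2v,\quad m:=x-\bar y+(h+1)u.$$

Then $y-\bar y=m-u-g-(hu+tv/2)$. Using (c) and $\theta(h+t/2)=t$, we find

$$u^+=u'-(b^+-b),\qquad m^+=m'+e-(h^++1)(b^+-b),\tag{3.2}$$

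where

$$u':=u+\theta(v-u),\qquad m':=m+\theta(v+g-m)-(h-h^+)u'.\tag{3.3}$$

Since $hu+tv/2=(h+t/2)(u+u')/2$, we have

$$\frac{\Gamma^+}{h-t/2}-\frac\Gamma{h+t/2}=\frac{\theta\Pi}{h+t/2}=\frac{\theta\langle v-u,m-u-g\rangle}{h+t/2}-\frac{\|u'\|^2-\|u\|^2}2.$$

For large $\bar h$ we have $h-h^+=t/(p(h+h^+))\le t/2$. Hence (3.1) gives

$$\tfrac12\|u'\|^2+\frac{\Gamma^+}{h^+}\le\tfrac12\|u\|^2+\frac\Gamma h+\frac{\theta\langle v-u,m-u-g\rangle}{h+t/2}.\tag{3.4}$$

*Step 2: a Lyapunov function.* Let $\varepsilon:=h^{-1/2}+\frac p{32}(h/H)^\nu$, which is at most $p/16$ for large $\bar h$. Define

$$V:=\tfrac12\|u\|^2+\frac1h\Big(\Gamma+\|u\|^2-\langle u,m\rangle+(p-\varepsilon)\|m\|^2\Big).$$

By Young's inequality,

$$V\ge\Big(\frac12-\frac1{ph}\Big)\|u\|^2+\frac\Gamma h+\frac p{4h}\|m\|^2.\tag{3.5}$$

Put $n:=v+g-2m$ and $Q:=\|u\|^2+\|m\|^2+\|n\|^2+\delta^2$. The pair $(g,v)$ is within $K\delta$ of the pair in (b), whose two entries have a nonnegative inner product. Therefore

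$$\|v\|+\|g\|\le K(\|m\|+\|n\|+\delta),\qquad\Lambda_\nu(g,v)\le K\delta(\|m\|+\|n\|+\delta).\tag{3.6}$$

We expand $V^+-V$ using (3.2)–(3.4) and the relations

$$\theta=\frac th+O(h^{-2}),\quad h-h^+=\frac t{2ph}+O(h^{-3}),\quad\frac1{h^+}-\frac1h=O(h^{-3}),\quad\varepsilon^+-\varepsilon=O(h^{-2}).$$

In (3.2), $\|u^+-u'\|\le K\zeta/h$ and $\|m^+-m'\|\le K\zeta$. We obtain

$$V^+-V\le\frac t{h^2}\Phi+K\Big(\frac Q{h^3}+\frac{\zeta\sqrt Q}h+\zeta^2\Big),\tag{3.7}$$

where

$$\begin{aligned}\Phi&:=\langle v-u,m-u-g\rangle+\langle2u-m,v-u\rangle+\Big\langle2(p-\varepsilon)m-u,\ v+g-m-\frac u{2p}\Big\rangle\\&=\frac\nu{2p}\|u\|^2+\frac14\Lambda_\nu(g,v)-\frac p2\|n\|^2-2\varepsilon\|m\|^2-2\varepsilon\Big\langle m,n-\frac u{2p}\Big\rangle.\end{aligned}$$

The second line uses $\frac14\Lambda_\nu(g,v)=\frac p2\|v+g\|^2-\langle v,g\rangle$. By (3.6), Young's inequality and $\varepsilon\le p/16$,

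$$\Phi\le\Big(\frac\nu{2p}+K\varepsilon\Big)\|u\|^2-\varepsilon Q+\frac{K\delta^2}\varepsilon.$$

Since $\varepsilon\ge h^{-1/2}$, we can fix $\bar h$ so large that the term $KQ/h^3$ in (3.7) is at most $t\varepsilon Q/(2h^2)$. Also $K\zeta\sqrt Q/h\le t\varepsilon Q/(2h^2)+K\zeta^2/\varepsilon$. By (3.5), $\|u\|^2\le2(1+K/h)V$. Thus

$$V^+\le\Big(1+\frac{\nu t}{ph^2}+\frac{K\varepsilon}{h^2}\Big)V+\frac K\varepsilon\Big(\frac{\delta^2}{h^2}+\zeta^2\Big).$$

*Step 3: summation.* Let $\omega:=(h/H)^{2\nu}$. Then $\omega^+/\omega=(1-t/(ph^2))^\nu\le e^{-\nu t/(ph^2)}$, so

$$\omega^+V^+\le e^{K\varepsilon/h^2}\omega V+K\sqrt\omega\Big(\frac{\delta^2}{h^2}+\zeta^2\Big).$$

Because $h_k^2\asymp1+M-k$, the sums $\sum\varepsilon_k/h_k^2$ and $\sum\sqrt{\omega_k}/h_k^2$ are bounded, and $\omega_M\asymp M^{-\nu}$. Hence

$$V_M\le KM^\nu(V_i+\delta^2)\quad\text{for }j\le i\le M.\tag{3.8}$$

*Step 4: a good index.* Let $|\cdot|$ denote the $\ell^2$ norm of a sequence over $j\le k\le M/2$. In this range $h_k\asymp H$ and $\theta_k\asymp1/H$. A recursion $\|s_{k+1}\|\le(1-c/H)\|s_k\|+\|q_k\|$ implies $|s|\le K(\sqrt H\|s_j\|+H|q|)$.

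Applied to $\bar w$, this gives $|u|\le KH\delta$. By (b) and (d), also $|v|+|g|\le KH\delta$. Applied to (3.2)–(3.3), with $\|m_j\|\le KH\delta$, it gives $|m|\le KH^{3/2}\delta$. Therefore $|y-\bar y|\le KH^2\delta$. Summing the recursion for $\Gamma_k$, we get

$$\sum_{j\le k\le M/2}\Gamma_k\le K|v-u|\,|y-\bar y|\le KH^3\delta^2.$$

So the sum of $V_k$ over this range is at most $KH^2\delta^2$. The range contains at least $M/8$ indices, so $V_i\le K\delta^2$ for one of them. By (3.8), $V_M\le KZ^2$, where $Z:=\delta M^{\nu/2}$.

*Step 5: the last residual.* At $k=M$ we have $h=\bar h$. Then (3.5) gives $\|\bar w\|+\|x-\bar y\|\le KZ$ and $\Gamma\le KZ^2$. By (b), $\langle w,x-y\rangle\ge c\|w\|^2$ and $\|x-y\|\le K\|w\|$. The inequality $\Pi+\Gamma\ge0$ in (3.1) now yields $c\|w\|^2\le KZ\|w\|+KZ^2$. Hence $\|w_M\|\le KZ$. □

**Theorem 3.5.** *Under $A_1$ and $A_2$, every run of Algorithm 3.1 satisfies, for $N\ge2$,*

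$$\|d^N\|\le KDN^{-1+\nu(\sigma,t)/2}\ \text{ in case (C)},\qquad\|d^N\|\le KDN^{-1/2+\nu_*(\sigma)/2}\ \text{ in case (P)}.$$

*The constant $K$ depends only on $(\sigma,t)$ and on $(\sigma,a)$, respectively.*

*Proof.* Take $\nu$ and $\mu$ from Remark 3.2. We apply Lemma 3.4 to the indices $\lceil N/2\rceil\le k\le N$, with $w_k=\mu d^k$ and step lengths $t_k/\mu$. Conditions (a) and (b) hold, and $x^{k+1}=x^k-t_kd^k+\alpha_k(x^0-z^k)$.

In case (C), take $e_k=0$ and $b_k=\mu\alpha_k(x^0-z^k)/t$. Since $z^{k+1}-z^k=\alpha_k(x^0-z^k)-td^{k+1}$, we have

$$\|b_k\|\le KD/N,\qquad\|b_{k+1}-b_k\|\le K\big(D/N^2+\|d^{k+1}\|/N\big).$$

By Lemma 3.3, (d) holds with $\delta=KD/N$.

In case (P), take $b_k=0$ and $e_k=\alpha_k(x^0-z^k)$. By Lemma 3.3, (d) holds with $\delta=KD/\sqrt N$. □

## 4. Lower Bounds

### 4.1. Assumption

In this section $\mathcal H$ is infinite-dimensional. We construct linear operators on separable spaces, embed these spaces isometrically in $\mathcal H$, and extend the operators by zero. The operators depend on the horizon $N$.

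**Definition 4.1.** A *continuous rule with steps in* an interval $I$ selects $(\alpha_k,t_k)\in[0,1]\times I$ as a continuous function of the history $(x^i,y^i,d^i)_{i\le k}$, on the set of histories with all $d^i\ne0$. The function may depend on $k$ and on $N$.

Prescribed sequences are continuous rules.

### 4.2. A family of trajectories

We construct trajectories of a skew operator on which admissible errors move the residual to higher and higher frequencies and increase its norm.

Fix $\nu\in(0,1)$, $p=(1-\nu)/2$, $\epsilon\in(0,1]$ and $\bar\mu>0$. Regard

$$\mathcal W:=L^2\big((0,\epsilon^2),\kappa^{\nu-2}d\kappa;\mathbb C\big)$$

as a real Hilbert space. Let $S$ be multiplication by $\mathrm i\sqrt\kappa$. It is skew, and $\|S\|\le\epsilon$.

Let $T\ge1$, and let $t_k\in[0,2]$ and $\mu_k\in(0,\bar\mu]$ for $0\le k\le N$. Set

$$\tau_{N+1}=T,\quad\tau_k=\tau_{k+1}+t_k\mu_k,\qquad U_0=1,\quad U_{k+1}=U_k\frac{1-\mathrm it_k\sqrt\kappa/2}{1+\mathrm it_k\sqrt\kappa/2}.$$

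For a real *profile* $F(\tau,\kappa)$ that is continuously differentiable in $\tau$, put

$$P_k=\frac{F(\tau_k,\kappa)+F(\tau_{k+1},\kappa)}2,\qquad G_k=\frac1\kappa\int_0^1\partial_\tau F(\tau_{k+1}+st_k\mu_k,\kappa)\,ds,$$

$$\xi^k=U_kF(\tau_k,\cdot),\qquad\eta^k=U_k\frac{P_k-\mathrm i\mu_k\sqrt\kappa\,G_k}{1+\mathrm it_k\sqrt\kappa/2},\qquad d^k=S\eta^k,\qquad g^k=\xi^k-\eta^k-\frac{t_k}2d^k.$$

Since $F(\tau_k,\kappa)-F(\tau_{k+1},\kappa)=t_k\mu_k\kappa G_k$, substitution gives

$$\xi^{k+1}=\xi^k-t_kd^k,\qquad g^k=\frac{\mathrm i\mu_k\sqrt\kappa\,J_kG_kU_k}{1+\mathrm it_k\sqrt\kappa/2},\qquad J_k:=1+\frac{t_k^2\kappa}4.\tag{4.1}$$

Consequently, with integrals over $(0,\epsilon^2)$ against $\kappa^{\nu-1}d\kappa$,

$$\|d^k\|^2=\int\frac{P_k^2+\mu_k^2\kappa G_k^2}{J_k},\qquad\langle g^k,d^k\rangle=\mu_k\int P_kG_k,\qquad\|g^k\|^2=\mu_k^2\int J_kG_k^2.\tag{4.2}$$

Fix a $C^1$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. We use the profiles

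$$F_\infty=\Big(1+\frac{\kappa(\tau-T)}p\Big)e^{-\kappa\tau},\qquad F_M=\chi(\tau/M)\,\mathbf 1_{\{\kappa\ge1/M\}}F_\infty\quad(M\ge1).$$

For $F_\infty$ we use only $d^k$ and $g^k$, which belong to $\mathcal W$.

**Lemma 4.2.** *For every sufficiently large $T$ there are constants $K,c,M_0$, independent of $N$, $M$ and the $(t_k,\mu_k)$, with the following properties.*

*(i) For $F_\infty$, we have $d^k\ne0$ and $\Lambda_\nu(g^k,\mu_kd^k)\le0$.*

*(ii) Each quantity in (4.2) changes by at most $KM^{-\nu}$ when $F_\infty$ is replaced by $F_M$.*

*(iii) For $F_M$, the vectors $\xi^k,\eta^k$ lie in $\mathcal W$ and depend continuously on the $(t_i,\mu_i)$. We have $\xi^k=0$ if $\tau_k\ge M$, and $\eta^k=0$ if $\tau_{k+1}\ge M$. Finally, $\|d^N\|\ge c$ if $M\ge M_0$.*

*Proof.* (i) Since $P_k>0$, we have $d^k\ne0$. Write $\tau=\tau_{k+1}$, $F=F_\infty(\tau,\kappa)$ and $G=\kappa^{-1}\partial_\tau F_\infty(\tau,\kappa)$. For $\tau'\ge\tau$ and $l=0,1,2$,

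$$|\partial_\tau^lF_\infty(\tau',\kappa)|\le K\kappa^le^{-\kappa\tau/2},\tag{4.3}$$

with $K$ independent of $T$. Hence $P_k-F$ and $G_k-G$ are $O(\kappa e^{-\kappa\tau/2})$. By (4.2),

$$\mu_k^{-2}\Lambda_\nu(g^k,\mu_kd^k)=\int_0^\infty\big[(F-G)^2-\nu(F+G)^2\big]\kappa^{\nu-1}d\kappa+O(\tau^{-\nu-1}).\tag{4.4}$$

Indeed, all errors, including the tail $\kappa>\epsilon^2$, are bounded by $K\int_0^\infty\kappa^\nu e^{-\kappa\tau}d\kappa$, uniformly in $T$.

Put $z=2\kappa\tau$ and $b=T/\tau\in(0,1]$. Then

$$F+G=\frac{e^{-z/2}}p,\qquad F-G=\frac{(1-b)z-\nu}p\,e^{-z/2}.$$

The gamma density $z^{\nu-1}e^{-z}/\Gamma(\nu)$ has mean and variance $\nu$. So the integral in (4.4) equals

$$\frac{\Gamma(\nu)}{p^2(2\tau)^\nu}\big[(1-b)^2\nu+b^2\nu^2-\nu\big]\le-\frac{\Gamma(\nu)\nu(1-\nu)}{p^22^\nu}\,T\tau^{-\nu-1}.$$

For large $T$ this dominates the error term.

(ii) For both profiles, $|P_k|+|G_k|\le Ke^{-\kappa\tau_k/2}$. This follows from (4.3), since $\kappa M\ge1$ on the support of $F_M$. If $\tau_k>M/2$, all the integrals are therefore $O(M^{-\nu})$. If $\tau_k\le M/2$, the integrands differ only for $\kappa<1/M$, and this range contributes $O(M^{-\nu})$.

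(iii) Only the last assertion needs proof. Let $M_0=\max\{2T+4\bar\mu,2/\epsilon^2\}$. For $M\ge M_0$ and $\epsilon^2/2\le\kappa\le\epsilon^2$, we have $P_N\ge e^{-T-2\bar\mu}$ and $J_N\le2$. Now use (4.2). □

### 4.3. Optimality of the rates

The cutoff in $F_M$ violates the error criterion by at most $KM^{-\nu}$. We compensate for this with an additional coordinate that satisfies the criterion strictly. Below we use the weights

$$\pi_{kj}:=\alpha_{j-1}\prod_{i=j}^{k-1}(1-\alpha_i)\quad(0\le j\le k),\qquad\alpha_{-1}:=1,$$

which satisfy $\sum_j\pi_{kj}=1$.

**Theorem 4.3.** *Let $\sigma\in(0,1)$, $0\le t<2/(1+\sigma)$ and $\epsilon\in(0,1]$. There is $c>0$ such that for each $N\ge1$ there are a monotone linear operator $A$ with $\|A\|\le\epsilon$ and a point $x^0\ne0$ with the following property. Every continuous rule with steps in $[t,2]$ admits a run of Algorithm 3.1 with $d^0,\dots,d^N\ne0$ and*

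$$\|d^N\|\ge c\|x^0\|N^{-1+\nu(\sigma,t)/2}.$$

*Proof.* Write $\nu=\nu(\sigma,t)$ and $q=1-\nu/2$. First fix an arbitrary parameter vector

$$(\alpha_k,t_k)_{k=0}^N\in\mathcal P:=([0,1]\times[t,2])^{N+1}.$$

Use Section 4.2 with $\bar\mu=\mu(t)$ and $\mu_k=\mu(t)\gamma(t_k)/\gamma(t)$. The $\mu_k$ are bounded away from zero, because $\gamma(2)>0$. Take $T$ as in Lemma 4.2 and with $T/4\ge\max\{4,1+1/\epsilon\}$.

Put $N'=T+2\bar\mu(N+1)$, and let $\mathcal M$ be the set of powers of two in $[T/4,N']$. Let $\psi(s)=\max\{0,1-|\log_2s-1|\}$. This function vanishes outside $(1,4)$, and $\sum_{M\in\mathcal M}\psi(\tau_j/M)=1$ for every $j$.

*One block.* For $M\in\mathcal M$ define

$$B_k^M:=\sum_{j\le k}\pi_{kj}\psi(\tau_j/M),\qquad s_k:=\sum_{j\le k}\pi_{kj}\prod_{i=j}^{k-1}\Big(1-\frac{t_i}M\Big)>0.$$

If $\psi(\tau_j/M)\ne0$, then $\sum_{i\ge j}t_i\le KM$. Since $t_i/M\le1/2$, the corresponding product is bounded below. Thus $s_k\ge cB_k^M$.

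On $\mathbb R\times\mathcal W$ take the monotone operator $(s,\xi)\mapsto(s/(M-1),S\xi)$, whose norm is at most $\epsilon$. With the profile $F_M$ and a small constant $c_1>0$, set

$$x^k=\big(s_k,\ c_1M^{-q}B_k^M\xi^k\big),\qquad y^k=\big((1-1/M)s_k,\ c_1M^{-q}B_k^M\eta^k\big).$$

We check that this is a run. First, $x^0=(1,0)$, because $\xi^0=0$ if $\tau_0\ge M$ and $B_0^M=0$ otherwise.

In the first coordinate, both $r^k$ and $d^k$ equal $s_k/M$, and Step 3 holds by the definition of $s_k$. In the second coordinate, Step 3 reads $0=0$ if $\tau_{k+1}\ge M$. Otherwise it follows from (4.1) and $B_{k+1}^M=(1-\alpha_k)B_k^M$.

By Lemma 4.2(i), (ii) and Lemma 2.3(ii),

$$\Delta(r^k,d^k)\le-\sigma^2\frac{s_k^2}{M^2}+Kc_1^2M^{-2q-\nu}(B_k^M)^2.$$

Since $2q+\nu=2$, this is nonpositive for small $c_1$. So Step 1 holds.

The last residual of the block is at least $cB_N^MM^{-q}$. For $M\ge M_0$ this follows from Lemma 4.2(iii), and for $M<M_0$ from the first coordinate.

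*All blocks.* Multiply block $M$ by $(M/N')^{q/2}$ and take the orthogonal sum over $M\in\mathcal M$. The operator and the starting point do not depend on the parameter vector, and $\|x^0\|\le K$. Moreover,

$$1=\sum_{M\in\mathcal M}B_N^M\le K\|d^N\|\sum_{M\in\mathcal M}M^q(M/N')^{-q/2}\le K\|d^N\|N^q.$$

This is the required bound, for every parameter vector.

*Adaptive rules.* The run depends continuously on the parameter vector, and all its $d^k$ are nonzero. Evaluating the rule on the histories of this run therefore defines a continuous map of $\mathcal P$ into itself. By Brouwer's theorem this map has a fixed point, and the corresponding run obeys the rule. □

For the step length $\rho_k$ we can use a much larger compensating coordinate. It is a planar rotation by an angle of order $N^{-1/2}$, as in the example of Gu and Yang [4]. Anchoring would normally damp such a rotation. The errors prevent this by modulating $\rho_k$ in phase with it.

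**Theorem 4.4.** *Let $\sigma\in(0,1)$, $a>0$ and $\epsilon\in(0,1]$. There is $c>0$ such that, for all sufficiently large $N$ and every choice (P), there are a skew linear operator $A$ with $\|A\|\le\epsilon$ and a run of Algorithm 3.1 with $\|x^0\|=1$, $d^0,\dots,d^N\ne0$ and*

$$\|d^N\|\ge cN^{-1/2+\nu_*(\sigma)/2}.$$

*Proof.* Put $\nu=\nu_*(\sigma)$, $\Psi(s):=s-\frac\sigma8\sin s$ and

$$c_0:=\frac1{2\pi}\int_0^{2\pi}\cos\Psi(s)\,ds=\frac1{2\pi}\int_0^{2\pi}\sin s\,\sin\Big(\frac\sigma8\sin s\Big)ds\in(0,1).$$

Let $\vartheta:=\sqrt{c_0/(8N)}$ and $n:=N-\lfloor c_2N\rfloor$, where $c_2=c_2(\sigma,a)\in(0,1/2)$ is so small that $\sum_{k=n}^{N-1}\alpha_k\le c_0/8$. We work on $\mathbb C\times\mathcal W$, with $A=(\mathrm i\vartheta)\oplus S$ and $x^0=(1,0)$.

Denote the first coordinate of $x^k$ by $X_k$. We take the first coordinate of $y^k$ to be $X_k/(1+\mathrm i\vartheta\varrho_k)$, with $|\varrho_k-1|\le\sigma/4$. In this coordinate,

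$$r=\varrho_kd,\qquad\Delta(r,d)\le-\frac{\sigma^2}2|d|^2,\qquad|d|\ge\frac\vartheta2|X_k|.\tag{4.5}$$

*Indices $k<n$.* The second coordinate is zero, so $\rho_k=\varrho_k$. For a real $s$, put $\Psi_k=\Psi(s+k\vartheta)$, $\phi_k=\Psi_{k+1}-\Psi_k$ and $\varrho_k=\vartheta^{-1}\tan\phi_k$. Then $|\varrho_k-1|\le\sigma/4$ for large $N$, and

$$X_{k+1}=\alpha_k+(1-\alpha_k)e^{-\mathrm i\phi_k}\cos\phi_k\,X_k.$$

Each product of these cosines is at least $1-N\vartheta^2$. Hence, for $k\le n$,

$$\operatorname{Re}(e^{\mathrm i\Psi_k}X_k)\ge\sum_j\pi_{kj}\cos\Psi_j-\frac{c_0}8.$$

The average of the right-hand side over $s\in[0,2\pi]$ is $7c_0/8$. In particular, none of the real-analytic functions $s\mapsto X_k$ vanishes identically. We can therefore choose $s$ such that $X_0,\dots,X_n\ne0$ and $|X_n|\ge3c_0/4$.

*Indices $k\ge n$.* Use Section 4.2 with $t_k=1$ and $\bar\mu=R_\nu/2$. For $F_\infty$, the ratio $\langle g^k,d^k\rangle/\|d^k\|^2$ depends only on $\tau_{k+1}$ and $\mu_k$, and is continuous in $\mu_k$. By Lemmas 4.2(i) and 2.3(i), it lies in $[\mu_k/R_\nu,R_\nu\mu_k]$. Working backwards from $k=N$, choose $\mu_k\in[1/(2R_\nu),R_\nu/2]$ so that the ratio is $1/2$.

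Then $r^k=g^k+d^k/2$ satisfies $\langle r^k-d^k,d^k\rangle=0$. Lemma 2.3(i) gives $\|g^k\|\le\mu_*\|d^k\|$, so

$$\Delta(r^k,d^k)=(1-\sigma^2)\big(\|g^k\|^2-\mu_*^2\|d^k\|^2\big)\le0.$$

Now pass to $F_M$ with $M=(N-n)/(2R_\nu)$, so that $\tau_n\ge M$ and $\xi^n=0$. As second coordinates of $x^k$ and $y^k$, take $\xi^k$ and $\eta^k$ multiplied by

$$c_1\vartheta M^{\nu/2}\prod_{i=n}^{k-1}(1-\alpha_i).$$

By Lemma 4.2(ii), in this coordinate both $\Delta(r,d)$ and $|\langle r-d,d\rangle|$ are at most $Kc_1^2\vartheta^2$.

Suppose that $c_0/4\le|X_k|\le1$, and let $c_1$ be small. By (4.5) and the intermediate value theorem, we can choose $\varrho_k$ so that the first-coordinate term $(\varrho_k-1)|d|^2$ cancels the second-coordinate term $\langle r-d,d\rangle$. Then $\rho_k=1$, so the second coordinate obeys Step 3. By (4.5), the total $\Delta$ is nonpositive, so Step 1 holds.

The first coordinate of $z^k$ is $X_k(1+\mathrm i\vartheta(\varrho_k-1))/(1+\mathrm i\vartheta\varrho_k)$. Hence

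$$|X_k|-\vartheta^2-2\alpha_k\le|X_{k+1}|\le1.$$

The total loss is at most $3c_0/8$, so the supposition persists up to $k=N$. Finally, Lemma 4.2(iii) gives $\|d^N\|\ge c\vartheta M^{\nu/2}\ge cN^{-1/2+\nu/2}$. □

**Remark 4.5.** Since $0$ is a zero of a linear operator, Theorems 4.3 and 4.4 match Theorem 3.5 up to constants. They concern the last iterate. In case (C), Lemma 3.3 gives $\min_{k\le N}\|d^k\|=O(D/N)$, but stopping at such an iterate is not a continuous rule.

## 5. Application to Equilibrium Problems

### 5.1. Assumption

$B_1$. $f(x,x)=0$, $f$ is monotone, and $f(x,\cdot)$ is convex and subdifferentiable, all on $\mathcal H$.

$B_2$. Condition (1.2) holds with $L<\mathcal L$, and $\sigma=\lambda\mathcal L<1$.

$B_3$. Problem (1.1) has a solution $x^*$. We write $D=\|x^0-x^*\|$.

$B_4$. $f$ is jointly weakly sequentially continuous.

These conditions imply the assumptions on $f$ in [15, Theorem 3.6].

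### 5.2. Rates of the Halpern subgradient method

**Theorem 5.1.** *Under $B_1$–$B_3$, the bounds of Theorem 3.5 hold for the residual $\|x^N-y^N\|$ of method (1.3) with the choices (C) and (P).*

*Proof.* Let $A(y)=\lambda\partial_2f(y,y)+N_C(y)$ for $y\in C$, and $A(y)=\emptyset$ otherwise. If $d\in A(y)$ and $y'\in C$, then $\langle d,y'-y\rangle\le\lambda f(y,y')$. Hence $A$ is monotone. Since $x^*$ minimizes the continuous convex function $f(x^*,\cdot)$ on $C$, we have $0\in A(x^*)$. Finally, (1.3) gives $d^k\in A(y^k)$ and $\|d^k-r^k\|=\lambda\|u^k-v^k\|\le\sigma\|r^k\|$. □

For a monotone Lipschitz variational inequality and $t=1$, this gives the rate $O(N^{-1+\sigma^2/2})$ for the Halpern version of Tseng's method [16].

**Theorem 5.2.** *Let $\mathcal H$ be infinite-dimensional, $\sigma=\lambda\mathcal L\in(0,1)$ and $0<s<\sigma/(2+\sigma)$. Consider method (1.3) with $\alpha_k<1$ in either of the following cases.*

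*(i) The parameters follow a continuous rule with steps in $[t,2/(1+\sigma)]$, where $0<t<2/(1+\sigma)$. Put $q=1-\nu(s,t)/2$.*

*(ii) The parameters are chosen by (P). Put $q=1/2-\nu_*(s)/2$.*

*There is $c>0$ such that, for every sufficiently large $N$, some problem satisfying $B_1$–$B_4$ and some $x^0\ne x^*$ give*

$$\|x^N-y^N\|\ge cDN^{-q}.$$

*In this problem $C$ is compact, and $u^k$ and $v^k$ are uniquely determined.*

*Proof.* Put $\beta=1+\sigma/2$ and choose $\epsilon>0$ with $\beta(s+3\epsilon)<\sigma/2$. Modify the rule by giving it $\beta d^i$ in place of $d^i$ and multiplying its step length by $\beta$. In case (i), the result is a continuous rule with steps in $[t,2]$. In case (ii), the rule is unchanged. Theorem 4.3 or 4.4, with tolerance $s$, gives an operator $A$ and a run of the modified rule with $\|d^N\|\ge c\|x^0\|N^{-q}$.

*Separating the iterates.* Let $P_0$ be the orthogonal projection onto the span $V_0$ of $x^0$ and all $y^k,d^k$, $k\le N$. Choose orthonormal vectors $e,e_0,\dots,e_N$ orthogonal to $V_0$, and let $V$ be their span together with $V_0$. On $V$ put

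$$\tilde A=P_0AP_0+\epsilon\sum_{k=0}^N\langle\cdot,e_k\rangle e_k.$$

This operator is monotone, and $\|\tilde A\|\le\epsilon$.

Replace $x^0$ by $x^0+\delta e$ and $y^k$ by $y^k+\delta e_k$. Set $d^k=\tilde Ay^k$ and recompute the $x^k$ by the rule. By continuity, for small $\delta>0$ the error criterion holds with tolerance $s+\epsilon$, and the lower bound holds with $c/2$.

Now $\langle x^k,e\rangle=\delta$ and $\langle y^k,e\rangle=0$ for all $k$. Moreover, $\langle x^{k+1},e_k\rangle\ne0$, while $\langle x^j,e_k\rangle=0$ for $j\le k$. So the points $x^k$ are distinct.

*The bifunction.* Let $C=\{y\in V:\langle y,e\rangle=0,\ \|y\|\le R\}$, with $R$ so large that all $y^k\in C$. We have $\|\tilde Ax^k-r^k\|\le(s+2\epsilon)\|r^k\|$. Taking a suitable multiple of a reflection, we obtain a symmetric operator $W_k$ on $V$ with

$$W_kr^k=\beta(\tilde Ax^k-r^k),\qquad\|W_k\|\le\beta(s+2\epsilon).$$

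Then $E_k:=\frac\sigma2I+W_k$ is positive semidefinite, and

$$\|E_k\|+\beta\epsilon<\sigma,\qquad\beta\tilde Ax^k-E_kr^k=r^k.\tag{5.1}$$

Choose continuous functions $\chi_k:V\to[0,1]$ with $\chi_k(x^k)=1$ and disjoint supports in $\{x:\langle x,e\rangle\ge\delta/2\}$. Put $E(x)=\sum_k\chi_k(x)E_k$ and $\varphi=K_1\operatorname{dist}^2(\cdot,C)$, where $K_1$ is large and may depend on $N$. For $x,y\in V$ define

$$h(x,y)=\max\Big\{\langle\nabla\varphi(x),y-x\rangle,\ \tfrac12\langle E(x)(y-x),y-x\rangle-\tfrac32\varphi(x)\Big\},$$

$$\lambda f(x,y)=\beta\langle\tilde Ax,y-x\rangle+h(x,y).$$

Extend $f$ to $\mathcal H$ by projecting both arguments onto $V$. Then $B_4$ holds, $f(x,x)=0$, and $f(x,\cdot)$ is convex and continuous. Since $f(0,\cdot)=0$, the point $x^*=0$ is a solution.

*Monotonicity.* It suffices to show $h(x,y)\le\varphi(y)-\varphi(x)$. For the first entry of the maximum, this is the convexity of $\varphi$. For the second entry we need

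$$\tfrac12\langle E(x)(y-x),y-x\rangle\le\varphi(y)+\tfrac12\varphi(x).$$

This is trivial if $E(x)=0$. Otherwise $\operatorname{dist}(x,C)\ge\delta/2$, so

$$\|y-x\|\le\operatorname{dist}(y,C)+(1+4R/\delta)\operatorname{dist}(x,C),$$

and the inequality holds for large $K_1$.

*Condition (1.2).* If $x\in C$, then $E(x)=0$ and $h(x,\cdot)=0$. If $x\in V\setminus C$ and $y\in C$, the first entry of the maximum is at most $-2\varphi(x)$, so the second is strictly larger. In both cases,

$$\lambda\partial_2f(x,y)=\{\beta\tilde Ax+E(x)(y-x)\}\qquad(x\in V,\ y\in C).$$

In particular, $\lambda\partial_2f(y,y)=\{\beta\tilde Ay\}$. The first relation in (5.1) now gives (1.2) with $L<\mathcal L$.

*The run.* The second relation in (5.1) gives $\lambda\partial_2f(x^k,y^k)=\{r^k\}$. Hence $y^k$ solves the subproblem in (1.3), and the direction computed there is $\beta\tilde Ay^k=\beta d^k$. By induction, method (1.3) reproduces the constructed run. Its residual $\|r^N\|$ is at least $\|d^N\|/2$. □

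**Remark 5.3.** (a) Let $\sigma=1/2$. On the class $B_1$–$B_4$, the worst-case decay exponent of the method of [15] with $\alpha_k=O(1/k)$ lies between $0.395$ and $0.481$. The choice (C) with $t=1$ raises it to a value between $0.875$ and $0.98$. We do not know the exact exponents on this class.

(b) Monotonicity in Theorem 5.1 cannot be weakened to pseudomonotonicity. Take $\mathcal H=\mathbb R$, $C=[0,1]$, $x^0=1$ and

$$f_\epsilon(x,y)=L\min\{x,\max\{\epsilon,1-x\}\}\,(y-x),\qquad0<\epsilon\le1.$$

These bifunctions satisfy the assumptions of [15]. With $t_k=\rho_k$ we have $z^k=y^k$, and $x^N$ is continuous in $\epsilon$. It tends to $1$ as $\epsilon\to0$. If $\alpha_k\to0$ and $N$ is large, it is less than $1/2$ for $\epsilon=1$. Hence $x^N=1/2$ for some $\epsilon$, and then $|x^N-y^N|=\lambda L/2$.
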